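# INFORMATION DIMENSION AND THE BANDWIDTH OF TOTALLY DISTRIBUTED ESTIMATION AT HIGH SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decentralized estimation of a vector source when the observation model of each sensor is known only to that sensor. The sensors are independent, their private parameters follow a known compactly supported law, and each sends one message to a fusion center (FC) without feedback. The observation function is smooth and nondegenerate, and may be nonlinear. For a large network at high signal-to-noise ratio (SNR), we prove that the least average message length giving the centralized mean squared error (MSE) is, to first order, $\frac d2\log\mathrm{SNR}$. Here $d$ is the upper Rényi information dimension of the sensor's private geometry. This length is approached by universal schemes that use only two noise moments, and it is necessary even for Gaussian noise. For $r<s$ generic linear observations of an $s$-dimensional source, it is $s-r$ times the capacity of the virtual channel of Luo and Xiao. For scalar observations whose private geometry has a local dimension, we also find the exact limiting MSE at every positive rate, and show that censoring is optimal.

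## 1. INTRODUCTION

A node of a wireless sensor network usually knows more about its own measurement than the FC does. Its position, orientation and noise level determine what a reading says about the source. If the nodes move, these quantities change from one reading to the next, and whatever the FC must learn about them has to share the link with the data.

Luo and Xiao [8] treated the simplest case. In their totally distributed decentralized estimation scheme (DES) for a scalar source, only the sensor knows its noise variance, yet the MSE is within a constant factor of that of the best linear unbiased estimator (BLUE). For a vector source they obtained a factor of 2 with messages about as long as the capacity of a virtual Gaussian channel from the source to the sensor. They read this capacity as the useful content of an observation. Their vector scheme, however, gives all observation matrices to the FC, and no converse is proved. This leaves open how many bits a totally distributed scheme needs for a vector source, and what those bits must describe.

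Later work does not appear to answer the question. For scalar location models, order-optimal one-bit schemes without feedback are now known [6, 9]. Cai and Wei [3] found a logarithmic cost per node for adapting to an unknown common variance. Quantized linear models with uncertain gains or one-bit data are studied in [5, 14]. The regression lower bounds of [19] treat the design as known, and the Fisher information bounds of [2] remain valid with feedback, which removes the cost found here. Abelson [1] and Luo and Tsitsiklis [7] count the smooth real-valued messages needed for exact computation. We count bits, allow arbitrary randomized encoders, and ask only for statistical efficiency.

Our answer concerns the *level set* of a reading, that is, the set of source values that would produce it without noise. To first order, the reading and the noise covariance cost nothing, while the shape of the level set must be described to the full precision of the measurement (Theorem 3.3). For scalar observations, a partial description is no better than sending a full one less often (Theorem 4.1). Both converses follow from a geometric counting result, Theorem 3.1. Throughout, the network size tends to infinity first and the SNR second.

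## 2. DES WITH PRIVATE SENSOR MODELS

The source $\theta$ lies in a bounded open convex set $\Theta\subset\mathbb R^s$, on which it has a bounded, positive, $C^1$ density $\pi$. Sensor $k$ observes

$$x_k=h(\theta,\xi_k)+\delta C_k^{1/2}n_k\in\mathbb R^r,\qquad k=1,\dots,K,\tag{1}$$

where $1\le r<s$. The SNR is $\delta^{-2}$. Logarithms are binary, and $L=\log(1/\delta)$.

The geometry $\xi_k$ and the covariance $C_k$ are known only to sensor $k$. They range over a compact set $\Xi\subset\mathbb R^q$ and a compact set of positive definite matrices. Write $\omega_k=(\xi_k,C_k)$. The pairs $(\omega_k,n_k)$ are i.i.d. and independent of $\theta$, with

$$\mathrm E(n_k\mid\omega_k)=0,\qquad \mathrm E(n_kn_k^T\mid\omega_k)=I.$$

The law of $\omega_k$ is known and need not have a density. We omit $k$ when discussing one sensor, and put $z=h(\theta,\xi)$. The following conditions are assumed throughout.

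- **(A1)** The function $h$ is $C^\infty$ near $\overline\Theta\times\Xi$, and $\partial_\theta h$ has rank $r$ there.
- **(A2)** For some $c>0$ and all fixed $\theta,\theta'\in\overline\Theta$, we have $\mathrm E|h(\theta,\xi)-h(\theta',\xi)|\ge c|\theta-\theta'|$.
- **(A3)** For almost every $(\theta,\xi)$ and every nonzero $e\in\mathbb R^q$, the restriction of $\partial_\xi h(\cdot,\xi)e$ to the level set of $h(\cdot,\xi)$ through $\theta$ has a nonzero derivative of some positive order at $\theta$.

Condition (A2) says that the network can identify $\theta$. Condition (A3) says that changing $\xi$ changes the level sets and does not merely relabel them. For analytic $h$, it asks only that the restricted function not be constant near $\theta$. Section 3.3 verifies the conditions for linear and range sensors.

In a DES, sensor $k$ maps $(\omega_k,x_k)$ to a word $m_k$ of a prefix code, and the FC maps the words to an estimate $\hat\theta$. The message functions may differ between sensors, depend on $K$ and $\delta$, and use private randomness and a public random variable $U$. Let $R$ be the expected message length, averaged over the sensors. The *rate* and *distortion* of the DES are

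$$\limsup_{\delta\to0}\limsup_{K\to\infty}\frac RL\qquad\text{and}\qquad\limsup_{\delta\to0}\limsup_{K\to\infty}\frac K{\delta^2}\mathrm E|\hat\theta-\theta|^2 .$$

A DES is *universal* if it does not depend on the noise law and its guarantees hold for every noise law allowed above.

For a function $w$ with values in $[0,1]$, define

$$G=C^{-1/2}\partial_\theta h(\theta,\xi),\qquad J_w(\theta)=\mathrm E\big[w(\omega,z)\,G^TG\mid\theta\big].$$

Write $J$ when $w\equiv1$. By (A2), $J$ is uniformly positive definite. The centralized benchmark is

$$D_0=\mathrm E\operatorname{tr}J(\theta)^{-1}.$$

It is the normalized Cramér–Rao bound for unquantized data in Gaussian noise, and the normalized asymptotic variance of the BLUE for linear sensors.

Finally, let $\imath_\delta(\xi)$ be minus the logarithm of the probability of the $\delta$-grid cube containing $\xi$. The upper information dimension [12] is

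$$d=\limsup_{\delta\to0}\ \mathrm E\,\imath_\delta(\xi)/L .$$

Only $O(\delta^{-q})$ cubes meet $\Xi$, so $\mathrm P(\imath_\delta>qL+t)=O(2^{-t})$ and

$$\mathrm E(\imath_\delta-qL)^+=O(1).\tag{2}$$

### 2.1. A Universal DES

The scheme combines a one-step correction of a pilot estimate with censoring [10], modulo reduction in the spirit of Wyner and Ziv [17], and randomized removal of bias [13].

Fix $\varepsilon\in(0,1)$ and a Lipschitz function $w$ with $0<\inf w\le\sup w\le1$. Put $\Lambda=\lceil L\rceil$. By (A2) and the uniform continuity of $\partial_\theta h$, a sufficiently fine finite partition $\{\Xi_i\}$ of $\Xi$ makes the map $\Phi(\theta)=(\mathrm E[h(\theta,\xi)1\{\xi\in\Xi_i\}])_i$ satisfy $|\Phi(\theta)-\Phi(\theta')|\ge c'|\theta-\theta'|$ for some $c'>0$.

- Each of $K_0=\lceil K^{2/3}\rceil$ pilot sensors sends its index $i$ and the vector $x1\{|x|\le\sqrt{K_0}\}$ to precision $1/K_0$. The FC forms the empirical version $\hat\Phi$ of $\Phi$ and chooses $t\in\overline\Theta$ minimizing $|\Phi(t)-\hat\Phi|$.
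- Every other sensor is active with probability $w(\omega,x)$, and says whether it is with one bit. An active sensor sends the $\delta$-cube of $\xi$ in $\lceil\imath_\delta(\xi)\rceil$ bits. With $O(\log L)$ more bits it sends $\xi$ to precision $\delta/\Lambda$, $C$ to precision $1/\Lambda$, and $x$ rounded to the grid of step $\delta/\Lambda$ and reduced modulo $\Lambda\delta$.
- An active sensor also draws an independent integer $\tau\ge0$ with $\mathrm P(\tau\ge j)=\varepsilon2^{-j}$ for $j\ge1$. It sends $\tau$ and, if $\tau\ge1$, all coordinates of $(\omega,x)$ rounded down to the grid of step $\delta^22^{-\tau}$.
- The FC uses the function
$$\Gamma(\omega,x)=\frac{w(\omega,h(t,\xi))}{w(\omega,x)}\,\partial_\theta h(t,\xi)^TC^{-1}\,\frac{x-h(t,\xi)}\delta .$$
Let $\Gamma_0$ be its value at the data of the second step, with $x$ taken as the member of the received residue class nearest to $h(t,\cdot)$ at the received $\xi$. For $j\ge1$, let $\Gamma_j$ be its value at the data rounded down with step $\delta^22^{-j}$. The output is
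$$\hat\theta=t+\frac{\delta J_w(t)^{-1}}{K-K_0}\sum_{k\text{ active}}\hat\Gamma^{(k)},\qquad \hat\Gamma=\Gamma_0+\sum_{j=1}^{\tau}\frac{\Gamma_j-\Gamma_{j-1}}{\varepsilon2^{-j}}.\tag{3}$$

**Theorem 2.1** *For every admissible noise law, this DES has distortion at most $\mathrm E\operatorname{tr}J_w(\theta)^{-1}$, and*

$$\limsup_{K\to\infty}R\le\mathrm E[w(\omega,z)\,\imath_\delta(\xi)]+O(\varepsilon L+\log L).$$

**Proof.** The pilot sensors send $O(K_0\log K)=o(K)$ bits. When $\tau\ge1$, the third step takes $O(L+\tau+\log(2+|x|))$ bits. Also $|w(\omega,x)-w(\omega,z)|=O(\delta|n|)$. These facts give the length bound.

Given $\theta$, the pilot summands have bias $O(K_0^{-1/2})$, second moment $O(1)$ and fourth moment $O(K_0)$. Hence $\mathrm E|\hat\Phi-\Phi(\theta)|^4=O(K_0^{-2})$, and so $\mathrm E|t-\theta|^4=o(1/K)$.

For $j\ge1$ we have $|\Gamma_j-\Gamma|=O(\delta2^{-j}(1+|x|))$. The average of $\hat\Gamma$ over $\tau$ therefore telescopes to $\Gamma$. The probability of being active cancels the denominator $w(\omega,x)$. Taylor's formula then gives $\mathrm E(\hat\theta\mid\theta,t)=\theta+O(|t-\theta|^2)$, so the bias contributes $o(1/K)$ to the MSE.

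For the variance, take limits as $K\to\infty$ and then $\delta\to0$. Before modulo reduction, the normalized residual in $\Gamma_0$ is

$$C^{1/2}n+O(1/\Lambda)+O(|t-\theta|/\delta).$$

Reduction does not increase its norm, and leaves it unchanged if the norm is below $\Lambda/2$. Thus the reduced residual tends to $C^{1/2}n$ in mean square. The other factors are bounded and converge in probability, so both $\Gamma_0$ and $\Gamma$ tend to $G^Tn$ in mean square. By Minkowski's inequality,

$$\|\hat\Gamma-\Gamma_0\|_2\le\sum_{j\ge1}(\varepsilon2^{-j})^{-1/2}\|\Gamma_j-\Gamma_{j-1}\|_2=O\big(\varepsilon^{-1/2}(\|\Gamma_0-\Gamma\|_2+\delta)\big)\to0 .$$

The contributions of the sensors to (3) are independent given $(\theta,t)$. The distortion is therefore at most $\mathrm E[w(\omega,z)|J_w(\theta)^{-1}G^Tn|^2]=\mathrm E\operatorname{tr}J_w^{-1}$. □

If the FC could broadcast $t$, each sensor could compute $\Gamma$ with $w\equiv1$ and round it randomly to a fixed grid. Any distortion above $D_0$ would then need only $O(1)$ bits. The next section shows that without feedback the description of $\xi$ cannot be avoided.

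## 3. LOWER BOUND ON THE MESSAGE LENGTH

In all converse arguments, $n$ is standard Gaussian and independent of $\omega$. A message carries Fisher information to the extent that the noise can be predicted from the message and $\theta$. Once the message is fixed, the predictor is a function of $\theta$ alone. We first bound the number of level sets along which one such function can succeed.

### 3.1. Counting Level Sets

Let $p\ge1$ and $Q=[0,1]^p$. Consider smooth maps $\phi_a:Q\to\mathbb R^r$ indexed by a bounded subset $A$ of a Euclidean space. Suppose there are $N\ge1$ and $c_1\ge1$ such that every difference $f=\phi_{a'}-\phi_a$ satisfies, at every $u\in Q$,

$$\max_{|\alpha|\le N+1}|\partial^\alpha f(u)|\le c_1|a-a'|,\qquad\max_{|\alpha|\le N}|\partial^\alpha f(u)|\ge|a-a'|/c_1 .\tag{4}$$

**Theorem 3.1** *Assume (4), and fix $\lambda>0$ and $\varepsilon\in(0,1)$. There are $\kappa,\delta_0>0$ such that, for all $\delta<\delta_0$ and all measurable $\psi:Q\times\mathbb R^r\to\mathbb R^r$ with $|\psi|\le\lambda$, the set of $a\in A$ satisfying*

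$$\int_Q\mathrm E\,\big|n-\psi(u,\phi_a(u)+\delta n)\big|^2\,du\le1-\varepsilon\tag{5}$$

*meets at most $\delta^{-r}L^\kappa$ cubes of the $\delta$-grid.*

A single family of parallel graphs at spacing of order $\delta$ already has order $\delta^{-r}$ members. The theorem allows only a polylogarithmic factor more, however many parameters the family has.

For hyperplanes, bounds of this kind follow from Plancherel's theorem. For circles they follow, up to a factor $\delta^{-o(1)}$, from Wolff's local smoothing estimate [16]. Conditions like (4) are used for families of plane curves in [18]. Our proof gives up quantitative dependence on $\varepsilon$ and works in every dimension and codimension. Its first step is modeled on Ratner's shearing argument [11]: two graphs that slowly drift apart force an invariance.

**Proof.** Let $\|\cdot\|$ be the norm of $L^2(\gamma;\mathbb R^r)$, where $\gamma$ is the standard Gaussian density on $\mathbb R^r$, and let $\mathrm{id}(v)=v$. Regard a function $X(u,v)$ with $|X|\le\lambda$ as a map from $u\in Q$ into this space. Let $X_j(u)$ be its average over the dyadic cube of side $2^{-j}$ containing $u$. Call that cube *$l$-stable for $X$* if the average of $\|X_{j+l}-X_j\|^2$ over it is at most $1/l$.

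*Step 1: drift is incompatible with stability.* Fix $c_2$. Let $\mathcal F$ be the class of maps $g:Q\to\mathbb R^r$ with $C^{N+1}$ norm at most $c_2$ that have, at some point, a derivative of order between $1$ and $N$ of norm at least $1$. We claim that some integer $l$ has the following property:

> If $|X|\le\lambda$, $g\in\mathcal F$, and $Q$ is $l$-stable for both $X$ and $X'(u,v)=X(u,v+g(u))$, then $\|X_0-\mathrm{id}\|^2>1-\varepsilon/2$.

Suppose there is a counterexample for every $l$. Write $\widetilde Y(v)=\mathrm EY(v+n)$. The Cauchy–Schwarz inequality gives $|\widetilde Y(v)|\le e^{|v|^2/2}\|Y\|$, and $\widetilde Y$ is $\lambda$-Lipschitz if $|Y|\le\lambda$. Since $g$ varies by $O(2^{-l})$ on a cube of side $2^{-l}$,

$$\widetilde X'_l(u,v)=\widetilde X_l(u,v+g(u))+O(2^{-l}).$$

Stability now gives, for each fixed $v$,

$$\int_Q\big|\widetilde X'_0(v)-\widetilde X_0(v+g(u))\big|\,du\to0\qquad(l\to\infty).$$

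Pass to a subsequence along which $X_0\to Y$ and $X_0'\to Y'$ weakly, and $g\to g_\infty$ in $C^N$. The map $g_\infty$ is not constant, and $\|Y-\mathrm{id}\|^2\le1-\varepsilon/2$. The smoothed functions converge pointwise and are uniformly Lipschitz. Hence

$$\widetilde Y'(v)=\widetilde Y(v+g_\infty(u))\qquad\text{for all }u,v.$$

Choose $u$ at which some first partial derivative of $g_\infty$ is nonzero, and let $e$ be the unit vector in its direction. Differentiating there and setting $v=-g_\infty(u)$ gives

$$0=\partial_e\widetilde Y(0)=\mathrm E[Y(n)\langle n,e\rangle].$$

It follows that $\|Y-\mathrm{id}\|^2\ge\mathrm E\langle Y(n)-n,e\rangle^2\ge1$, a contradiction. This proves the claim. We use it with the constant $c_2$ of Step 3, which depends only on $c_1,N,p,r$.

*Step 2: selecting a common point.* For $a$ satisfying (5), put $X^a(u,v)=\psi(u,\phi_a(u)+\delta v)$. Apply Doob's maximal inequality to the dyadic averages of $\|X^a(u)-\mathrm{id}\|^2$, and then Jensen's inequality. On a set of $u$ of measure at least $\varepsilon/2$, we obtain

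$$\|X^a_j(u)-\mathrm{id}\|^2\le1-\varepsilon/2\qquad\text{for all }j.\tag{6}$$

Orthogonality of martingale increments gives $\sum_j\int_Q\|X^a_{j+l}-X^a_j\|^2\le l\lambda^2$. A uniform point of $Q$ thus lies on average in at most $l^2\lambda^2$ unstable cubes. By Markov's inequality, a set of $u$ of measure at least $\varepsilon/4$ satisfies (6) and has at most $b=\lceil4l^2\lambda^2/\varepsilon\rceil$ unstable scales $j$.

Let $A_0$ be a maximal $2c_1\sqrt r\,\delta$-separated set of parameters satisfying (5). By Fubini's theorem, one point $u_0$ has both properties for at least $\varepsilon|A_0|/4$ members of $A_0$. Classify these members by

- the $\delta$-cube containing $\phi_a(u_0)$, and
- the set of scales $j\le2L$ that are unstable at $u_0$.

There are $O(\delta^{-r}(2L+2)^b)$ classes. It suffices to bound the size of a class independently of $\delta$ and $\psi$.

*Step 3: each class is bounded.* Take distinct $a,a'$ in one class, and put $f=\phi_{a'}-\phi_a$ and

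$$\Delta_j=\delta^{-1}\max_{1\le|\alpha|\le N}2^{-j|\alpha|}|\partial^\alpha f(u_0)| .$$

We have $|f(u_0)|\le\sqrt r\delta<|a-a'|/c_1$. Thus (4) gives $\Delta_0\ge|a-a'|/(c_1\delta)>1$ and $\Delta_0=O(1/\delta)$. Also $2^{-N}\Delta_j\le\Delta_{j+1}\le\Delta_j/2$. Color the pair $\{a,a'\}$ with the largest $j$ for which $\Delta_j\ge1$. Then $1\le\Delta_j\le2^N$, and $j\le2L$ for small $\delta$.

Rescale the dyadic cube of side $2^{-j}$ containing $u_0$ to $Q$, and let $g$ be the rescaled version of $f/\delta$. At the image of $u_0$, we have $|g|\le\sqrt r$, and the largest derivative of order between $1$ and $N$ has norm $\Delta_j$. The derivatives of order $N+1$ are everywhere at most

$$2^{-j(N+1)}c_1|a-a'|/\delta\le c_1^22^{-jN}\Delta_0\le c_1^22^N.$$

Taylor's formula shows that $g\in\mathcal F$ for a suitable $c_2$. Since $X^{a'}(u,v)=X^a(u,v+f(u)/\delta)$, Step 1 and (6) imply that scale $j$ is unstable for $a$ or for $a'$. The unstable scales up to $2L$ are common to the class, so at most $b$ colors occur.

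If all pairs in a subset have color $j$, the vectors $(2^{-j|\alpha|}\partial^\alpha\phi_a(u_0)/\delta)_{1\le|\alpha|\le N}$ have pairwise distances in $[1,2^N]$ in a fixed finite-dimensional normed space. Such a subset has bounded size. Ramsey's theorem with $b$ colors now bounds the size of the class. □

### 3.2. Reduction to Censoring

Let $V(\theta,\omega)$ be a bounded continuous $s\times r$ matrix function, and let $\mu(\theta,\omega)$ be the least eigenvalue of $V^TV$. For one sensor, write $M=(U,m)$.

**Theorem 3.2** *Let the noise be Gaussian. For every $\varepsilon>0$ there are $\kappa,\delta_0>0$ with the following property. If $\delta<\delta_0$, then for every message function of expected length $R$ there is a measurable $w$ with values in $[0,1]$ such that*

$$R\ge\mathrm E[w(\omega,x)\,\imath_\delta(\xi)]-\kappa\log L,\tag{7}$$

$$\mathrm E\,\big|Vn-\mathrm E(Vn\mid M,\theta)\big|^2\ge\mathrm E[(1-w(\omega,x))\,\mu]-\varepsilon.\tag{8}$$

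**Proof.** It suffices to prove (8) for small $\varepsilon$ with an error $O(\varepsilon)$ whose constant depends only on $\sup\|V\|$. Choose $\lambda$ so that $\mathrm E[4|n|^21\{|n|>\lambda\}]\le\varepsilon$ and $\mathrm P(|n|>\lambda/2)\le\varepsilon$.

*Step 1: local coordinates.* Near a point where (A3) holds, split $\theta=(u,y)\in\mathbb R^{s-r}\times\mathbb R^r$ so that $\partial_yh$ is invertible. Then $(u,z,\xi,C)$ are local coordinates. The level sets are graphs $y=\phi_a(u)$ with $a=(z,\xi)$, and the derivative of $\phi_a$ in a direction $(\dot z,e)$ is

$$(\partial_yh)^{-1}(\dot z-\partial_\xi h\,e).$$

If this function of $u$ vanishes to infinite order at the point, then $e=0$ by (A3), and hence $\dot z=0$. A decreasing sequence of subspaces of $\mathbb R^{r+q}$ stabilizes. So for some $N\ge1$ the map $a\mapsto(\partial^\alpha\phi_a(u))_{|\alpha|\le N}$ has injective derivative at the point. By continuity, (4) holds on a small convex coordinate neighborhood, which we call a chart.

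A *box* is a closed coordinate cube $Q\times A\times\mathcal C$ inside a chart. There are finitely many disjoint, arbitrarily small boxes that together contain $(\theta,\omega)$ with probability at least $1-\varepsilon$. To see this, cover probability $1-\varepsilon/2$ by finitely many charts. In each chart in turn, nearly exhaust the open set left by the earlier boxes, using slightly shrunken cubes of a dyadic grid translated so that its faces have probability zero.

*Step 2: the posterior in a box.* Let $S$, $V_0$ and $\mu_0$ be the values of $-(\partial_yh)^{-1}C^{1/2}$, $V$ and $\mu$ at one point of a box. From now on set $a=(x,\xi)$. When $u\in Q$ and $a\in A$, define $v$ by $y=\phi_a(u)+\delta Sv$. Consider the event

$$\mathcal B=\{u\in Q,\ a\in A,\ C\in\mathcal C,\ |v|\le\lambda\}.$$

On $\mathcal B$,

$$n=\delta^{-1}C^{-1/2}\big[h((u,\phi_a(u)),\xi)-h((u,\phi_a(u)+\delta Sv),\xi)\big].$$

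Thus $n-v$ is uniformly as small as we wish once the box and then $\delta$ are small. Given $(\omega,x)$, the density of $(u,v)$ is proportional to $\pi(\theta)\gamma(n)$, since the change of variables has constant Jacobian. We can therefore arrange the following.

1. On $\mathcal B$, we have $|Vn-V_0v|\le\varepsilon$ and $|\mu-\mu_0|\le\varepsilon$.
2. Given $(\omega,x)$ and $\mathcal B$, the density of $(u,v)$ is at least $(1-\varepsilon)\gamma(v)/|Q|$ on $Q\times\{|v|\le\lambda\}$.
3. The events $\mathcal B$ of different boxes are disjoint and have total probability at least $1-3\varepsilon$.

For the third assertion, note that on $\mathcal B$ the point $(\theta,\omega)$ is within $O(\delta)$ of the box. Conversely, if $(\theta,\omega)$ is in the box, $z$ is not on a face, and $|n|\le\lambda/2$, then $\mathcal B$ holds for all small $\delta$. The faces are null for $z$, so Fatou's lemma applies. None of these choices depends on the message function.

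*Step 3: proof of (8).* Let $\Psi(M,\theta)=\mathrm E(Vn\mid M,\theta)$, extended by zero outside $\Theta$. For each box, let $\psi_M(\theta)$ be the projection of $V_0^+\Psi(M,\theta)$ onto the ball of radius $\lambda$, where $V_0^+$ is the pseudoinverse. On $\mathcal B$,

$$|V_0v-\Psi|^2\ge\mu_0|v-V_0^+\Psi|^2\ge\mu_0|v-\psi_M(\theta)|^2.\tag{9}$$

Say that $M$ *serves* $a$ if, for some box, $a\in A$ and

$$\frac1{|Q|}\int_Q\int\big|v-\psi_M(u,\phi_a(u)+\delta Sv)\big|^2\gamma(v)\,dv\,du\le1-\varepsilon.\tag{10}$$

Let $\mathcal G$ be the event that $M$ serves $(x,\xi)$, and set $w(\omega,x)=\mathrm P(\mathcal G\mid\omega,x)$.

Given $(\omega,x)$, the variables $M$ and $\theta$ are independent, so assertion 2 remains true after conditioning on $M$. The region $|v|>\lambda$ contributes at most $\varepsilon$ to the integral in (10). Hence, off $\mathcal G$,

$$\mathrm E\big(|v-\psi_M(\theta)|^2\mid\omega,x,M,\mathcal B\big)\ge1-3\varepsilon.$$

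Insert this in (9), sum over the boxes, and use assertions 1 and 3. We obtain

$$\mathrm E|Vn-\Psi|^2\ge\mathrm E[\mu1_{\mathcal G^c}]-O(\varepsilon)=\mathrm E[(1-w(\omega,x))\mu]-O(\varepsilon).$$

*Step 4: proof of (7).* Apply Theorem 3.1 in each box to the maps $S^{-1}\phi_a$, with $Q$ rescaled. The parameters served by any value of $M$ meet at most $\delta^{-r}L^{\kappa'}$ cubes of the $\delta$-grid, for some $\kappa'$.

By (A1), compactness and the boundedness of $\pi$, the density of $z$ given $\omega$ is uniformly bounded. Adding noise preserves this bound. A $\delta$-cube of values of $(x,\xi)$ therefore has probability $O(\delta^r2^{-\imath_\delta(\xi)})$. Let $\mathrm E_\otimes$ denote expectation under the product of the laws of $M$ and $(x,\xi)$. Then, for small $\delta$,

$$\mathrm E_\otimes[1_{\mathcal G}2^{\imath_\delta}]\le L^{\kappa'+1}.$$

The function $F=1_{\mathcal G}\cdot(\imath_\delta-(\kappa'+1)\log L)$ thus has $\mathrm E_\otimes2^F\le2$. The variational inequality for relative entropy gives

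$$R\ge H(m\mid U)\ge I(M;x,\xi)\ge\mathrm EF-\log\mathrm E_\otimes2^F\ge\mathrm EF-1,$$

which proves (7). □

### 3.3. The Rate Needed for Centralized Performance

**Theorem 3.3** *Assume (A1)–(A3), and let $d$ be the upper information dimension of $\xi$.*

*(a) For every $\beta>d$ there is a universal DES with rate at most $\beta$ and distortion at most $D_0$.*

*(b) There is $c_0>0$, depending only on the model, such that under Gaussian noise every DES with rate at most $\beta$ has distortion at least $D_0+c_0(d-\beta)^+$.*

**Proof.** Part (a) is Theorem 2.1 with $w\equiv1$ and small $\varepsilon$.

For (b), we use the weighted van Trees argument of [4]. We may assume $\hat\theta\in\overline\Theta$. Let $B(\theta)$ be a $C^1$, $s\times s$ matrix function with compact support in $\Theta$, and put $V=BG^T$. The score of the unquantized data is $\delta^{-1}\sum_kG_k^Tn_k$. Integrate by parts in $\theta$, and then condition on $\theta$, $U$ and the messages. This gives

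$$\mathrm E\operatorname{tr}B=\mathrm E\langle\hat\theta-\theta,T\rangle,\qquad T=\frac1\delta\sum_k\mathrm E(V_kn_k\mid M_k,\theta)+\frac{\operatorname{div}(\pi B)}\pi,$$

where the divergence is taken row by row. Here we used that the sensors are independent given $(\theta,U)$. The summands also have mean zero given $(\theta,U)$, so

$$\mathrm E|T|^2=\delta^{-2}\sum_k\mathrm E\big|\mathrm E(V_kn_k\mid M_k,\theta)\big|^2+O(1).$$

Now use $2\langle\hat\theta-\theta,T\rangle\le K\delta^{-2}|\hat\theta-\theta|^2+\delta^2|T|^2/K$. Apply Theorem 3.2 to each sensor, and let $w$ be the average of the resulting functions. For small $\delta$, the average length $R$ satisfies (7), and

$$\frac K{\delta^2}\mathrm E|\hat\theta-\theta|^2\ge2\mathrm E\operatorname{tr}B-\mathrm E\|V\|_F^2+\mathrm E[(1-w(\omega,x))\mu]-\varepsilon-O(1/K).\tag{11}$$

Take $B=\zeta J^{-1}$, where $0\le\zeta\le1$ is a smooth cutoff with $\mathrm P(\zeta(\theta)\ne1)\le\varepsilon$. By (A1) and compactness, $\mu\ge\mu_*\zeta^2$ for a constant $\mu_*>0$ independent of $\varepsilon$. For large $K$, the right side of (11) is at least

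$$D_0+\mu_*\,\mathrm E[1-w(\omega,x)]-O(\varepsilon).$$

By (2) and (7),

$$qL\,\mathrm E[1-w(\omega,x)]\ge\mathrm E\,\imath_\delta-R-O(\log L).$$

Let $K\to\infty$, then $\delta\to0$ along a sequence with $\mathrm E\,\imath_\delta/L\to d$, and finally $\varepsilon\to0$. This proves (b) with $c_0=\mu_*/q$. □

*Linear sensors.* Let $x=H\theta+\delta C^{1/2}n$, where $H$ ranges over a compact set of $r\times s$ matrices of rank $r$ and $\mathrm EH^TH\succ0$. The sensor multiplies $x$ by the inverse of an $r\times r$ submatrix of $H$ of largest absolute determinant. This gives (1) with a new covariance and $h=y+\xi u$, where $\xi\in[-1,1]^{r\times(s-r)}$. The finitely many choices of columns are represented by disjoint translates of this cube. Under Gaussian noise, whatever else the sensor knows about $H$ acts as private randomness.

Conditions (A1) and (A2) are immediate. Condition (A3) holds because $u\mapsto eu$ is not constant for $e\ne0$. Thus $d$ is the information dimension of the row space of $H$. The virtual channel capacity of [8] is

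$$\tfrac12\log\det(I+\delta^{-2}H^TC^{-1}H)=rL+O(1).$$

If there are finitely many row spaces, then $d=0$, and any positive fraction of this capacity suffices. If the row space has a density, then $d=r(s-r)$, and the threshold is $s-r$ times the capacity.

*Range sensors.* Let $h=|\theta-\xi|$ with $s\ge2$, where the position $\xi$ has a density on a compact set disjoint from $\overline\Theta$. Condition (A1) is clear. Condition (A2) follows from

$$|\theta-\xi|^2-|\theta'-\xi|^2=\langle\theta-\theta',\theta+\theta'-2\xi\rangle,$$

because $\xi$ is not confined to a hyperplane. Condition (A3) holds because a nonzero linear function is not constant on a spherical cap. Here $d=s$. A sensor needs as many bits as it would take to report its own position to the accuracy of its range measurement.

## 4. EXTENSION TO ARBITRARY RATES

We now let $r=1$ and determine the distortion below the threshold as well. Assume that $\xi$ has a local dimension, in the sense that $\imath_\delta(\xi)/L$ converges in probability to a function $\rho(\xi)$. For example, $\rho=q$ if $\xi$ has a density, and $\rho=0$ if it is discrete. By (2), $0\le\rho\le q$ and the convergence also holds in mean. Define

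$$D(\beta)=\inf_{w\in\mathcal W_\beta}\mathrm E\operatorname{tr}J_w(\theta)^{-1},\qquad\mathcal W_\beta=\big\{w:0\le w\le1,\ \mathrm E[w(\omega,z)\rho(\xi)]\le\beta\big\},\tag{12}$$

where the trace is infinite if $J_w(\theta)$ is singular.

**Theorem 4.1** *Assume (A1)–(A3), $r=1$, and that $\xi$ has a local dimension. Let $\beta>0$. Under Gaussian noise, every DES with rate at most $\beta$ has distortion at least $D(\beta)$. Conversely, for every $\varepsilon>0$ there is a universal DES with rate at most $\beta$ and distortion at most $D(\beta)+\varepsilon$.*

**Proof.** For the construction, take $w\in\mathcal W_\beta$. Choose $w_0\in(0,1]$ with $w_0q<\beta$, and replace $w$ by $(1-\eta)w+\eta w_0$ for small $\eta>0$. The rate constraint becomes strict, and the objective grows by a factor of at most $1/(1-\eta)$. Approximate this function in mean by Lipschitz functions with values in $[\eta w_0,1]$. Their information matrices are at least $\eta w_0J$, so the objectives converge by dominated convergence. Theorem 2.1 now applies.

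For the converse, we first replace $x$ by $z$. Let $f(\theta,\omega)$ be bounded. Given $\omega$, the signed measure $\mathrm E[f1\{z\in\cdot\}\mid\omega]$ has a density. Replacing $z$ by $x$ convolves that density with a Gaussian of vanishing width. Convergence of approximate identities in mean, followed by dominated convergence in $\omega$, gives

$$\sup_{0\le w\le1}\big|\mathrm E[fw(\omega,x)]-\mathrm E[fw(\omega,z)]\big|\to0\qquad(\delta\to0).\tag{13}$$

Consider a DES with rate at most $\beta$ and distortion $D$, and fix $B$ as in (11). Since $r=1$, we have $\mu=\|V\|_F^2$. Apply (13) with $f=\mu$ in (11) and with $f=\rho$ in (7). For every $\varepsilon>0$ we obtain $w\in\mathcal W_{\beta+\varepsilon}$ such that

$$D+\varepsilon\ge\mathcal L(B,w):=2\mathrm E\operatorname{tr}B-\mathrm E\operatorname{tr}(BJ_wB^T).$$

Multiplying $w$ by $\beta/(\beta+\varepsilon)$ and letting $\varepsilon\to0$ shows that $D\ge\inf_{w\in\mathcal W_\beta}\mathcal L(B,w)$ for every $B$.

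The set $\mathcal W_\beta$ is convex and weakly compact among the square-integrable functions of $(\omega,z)$. The functional $\mathcal L$ is affine and weakly continuous in $w$. It is concave in $B$ and continuous for the uniform norm. Under these conditions Sion's minimax theorem [15] allows the supremum over $B$ and the infimum over $w$ to be exchanged, so

$$D\ge\inf_{w\in\mathcal W_\beta}\sup_B\mathcal L(B,w).$$

For fixed $w$ and $\eta>0$, approximate $(J_w+\eta I)^{-1}$ in mean square by admissible matrix functions $B$. This gives $\sup_B\mathcal L(B,w)\ge\mathrm E\operatorname{tr}(J_w+\eta I)^{-1}$. Letting $\eta\to0$ yields $D\ge D(\beta)$. □

Formula (12) has a direct meaning. A sensor either remains essentially silent or describes its geometry in full, at a price of $\rho(\xi)L$ bits, and the only design choice left is which sensors speak. For $r\ge2$, a sensor may also describe only some of its equations. Theorem 3.3 locates the threshold in that case, but we have not determined the curve below it.

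As an example, let $x=H\theta+\delta n$ with the row $H$ uniform on the unit sphere of $\mathbb R^s$. Then $\rho=s-1$, $D_0=s^2$ and $\operatorname{tr}J_w(\theta)=\mathrm E(w\mid\theta)$. The bound $\operatorname{tr}J_w^{-1}\ge s^2/\operatorname{tr}J_w$ and Jensen's inequality show that a constant $w$ is optimal. Hence

$$D(\beta)=D_0\max\Big\{1,\frac{s-1}\beta\Big\}.$$

Messages as long as the virtual channel capacity correspond to $\beta=1$. In [8], with observation matrices known to the FC, they give an MSE within a factor of 2 of the BLUE. With private observation matrices in this example, the best possible factor is exactly $s-1$.

## 5. REFERENCES

[1] H. Abelson, "Lower Bounds on Information Transfer in Distributed Computations," *Journal of the ACM*, Vol. 27, pp. 384–392, 1980.

[2] L.P. Barnes, Y. Han and A. Özgür, "Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information," *Journal of Machine Learning Research*, Vol. 21, 2020.

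[3] T.T. Cai and H. Wei, "Distributed Adaptive Gaussian Mean Estimation with Unknown Variance: Interactive Protocol Helps Adaptation," *Annals of Statistics*, Vol. 50, pp. 1992–2020, 2022.

[4] R.D. Gill and B.Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, Vol. 1, pp. 59–79, 1995.

[5] D. Hill and M. Slawski, "Linear Regression from 1-bit Quantized Data," arXiv:2603.28989, 2026.

[6] I. Lau and J. Scarlett, "Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample-Interval Tradeoff," arXiv:2609.08564, 2026.

[7] Z.-Q. Luo and J.N. Tsitsiklis, "Data Fusion with Minimal Communication," *IEEE Transactions on Information Theory*, Vol. 40, pp. 1551–1563, 1994.

[8] Z.-Q. Luo and J.-J. Xiao, "Universal Decentralized Estimation in a Bandwidth Constrained Sensor Network," *Proceedings of IEEE ICASSP*, 2005.

[9] Y. Miao, "Universal Refinement without Interaction: Order-Optimal 1-Bit Mean Estimation," arXiv:2607.24358, 2026.

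[10] E.J. Msechu and G.B. Giannakis, "Sensor-Centric Data Reduction for Estimation with WSNs via Censoring and Quantization," *IEEE Transactions on Signal Processing*, Vol. 60, pp. 400–414, 2012.

[11] M. Ratner, "Horocycle Flows, Joinings and Rigidity of Products," *Annals of Mathematics*, Vol. 118, pp. 277–313, 1983.

[12] A. Rényi, "On the Dimension and Entropy of Probability Distributions," *Acta Mathematica Academiae Scientiarum Hungaricae*, Vol. 10, pp. 193–215, 1959.

[13] C.-H. Rhee and P.W. Glynn, "Unbiased Estimation with Square Root Convergence for SDE Models," *Operations Research*, Vol. 63, pp. 1026–1043, 2015.

[14] A. Sani and A. Vosoughi, "On Distributed Linear Estimation with Observation Model Uncertainties," arXiv:1709.02040, 2017.

[15] M. Sion, "On General Minimax Theorems," *Pacific Journal of Mathematics*, Vol. 8, pp. 171–176, 1958.

[16] T. Wolff, "Local Smoothing Type Estimates on $L^p$ for Large $p$," *Geometric and Functional Analysis*, Vol. 10, pp. 1237–1288, 2000.

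[17] A.D. Wyner and J. Ziv, "The Rate-Distortion Function for Source Coding with Side Information at the Decoder," *IEEE Transactions on Information Theory*, Vol. 22, pp. 1–10, 1976.

[18] J. Zahl, "On Maximal Functions Associated to Families of Curves in the Plane," arXiv:2307.05894, 2023.

[19] Y. Zhang, J.C. Duchi, M.I. Jordan and M.J. Wainwright, "Information-Theoretic Lower Bounds for Distributed Statistical Estimation with Communication Constraints," *Advances in Neural Information Processing Systems*, Vol. 26, 2013.
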